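# SLOPE THEOREMS FOR PIECEWISE LINEAR MINIMAL FUNCTIONS, WITH A COMPLETE LIST FOR TWO ROWS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

**A.** Cutting planes for an integer program can be obtained by reading $k$ rows of a simplex tableau modulo 1. If every vector is admitted as a column, the rows become

$$\sum_{x\in\mathbb R^k} x\,s(x)\equiv f \pmod{\mathbb Z^k},\tag{1}$$

where $f\notin\mathbb Z^k$ and $s$ is a non-negative integer function of finite support. We look for the strongest inequalities $\sum\pi(x)s(x)\ge1$ that hold for all solutions. The minimal functions $\pi$ have a simple description, but the extreme ones are hard to recognize. This paper asks when a continuous piecewise linear minimal function can be recognized as extreme from its slopes (gradients) alone.

The first answer was the two-slope theorem of Gomory and Johnson [8, Theorem IV.12 and Corollary IV.13]: for $k=1$, two slopes suffice. Such a function is even a facet [9]. Cornuéjols and Molinaro [5] proved a three-slope theorem for $k=2$. Basu, Hildebrand, Köppe and Molinaro [3] obtained facets from $k+1$ slopes for every $k$, provided $\pi$ does not factor through a space of lower dimension. This is the strongest published test of its kind that we know. Facets with many slopes are constructed in [1], but their proofs use more than the slopes.

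We replace the count of the slopes by conditions on their position. If a polygon has $0$ in its interior, each side lies on a line $v\cdot d=1$, and we call $d$ the *pole* of that side. Two sides form a *rational pair* if the difference of their poles is a real multiple of an integer vector. Consider three conditions on a finite set $S\subset\mathbb R^k$.

**(A)** There is a vector $d$ with $v\cdot d=1$ for all but at most one $v\in S$.

**(B)** There are vectors $d_1,d_2$ with $\max\{v\cdot d_1,v\cdot d_2\}=1$ for all $v\in S$, and the coordinates of $d_1-d_2$ are linearly independent over $\mathbb Q$.

**(C)** We have $k=2$, the set $S$ consists of the vertices of a convex pentagon with $0$ in its interior, and no two non-adjacent sides form a rational pair.

Our first result is the following.

> *A continuous piecewise linear minimal function whose slopes belong to a set satisfying (A), (B) or (C) is a facet, and hence extreme.*

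For $k=1$, each of (A) and (B) gives the two-slope theorem. Condition (A) contains the theorem of [3], since the $k+1$ slopes there positively span $\mathbb R^k$, so that any $k$ of them are linearly independent. For $k\ge2$, neither (A) nor (B) limits the number of slopes.

Our second result is that for two rows nothing can be added to this list. Let $S$ be finite with $0$ interior to its convex hull. Call $S$ *decisive* if, for every $f\notin\mathbb Z^k$ and every $t>0$, each continuous piecewise linear minimal function with slopes in $tS$ is extreme.

> *For $k=2$, such a set $S$ is decisive if and only if it satisfies (A), (B) or (C).*

In the "only if" part, $f$ and $t$ are chosen to suit $S$. An exceptional class of quadrilaterals was found earlier by Cornuéjols and Margot [4], for the different problem in which the non-basic variables are continuous.

**B. The Arrangement of the Paper**

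Section I gives the definitions and the standard tools. Section II proves that (A), (B) and (C) are sufficient. In Section III we build minimal functions containing a prescribed pattern. This shows that the hypotheses of Section II can be met, and it gives two kinds of non-extreme functions. The other kinds are constructed in Section IV from a pair of coupled equations. Section V assembles the list for two rows, shows that the independence in (B) is needed for every $k\ge2$, and gives examples.

## I. Minimal Functions and Their Slopes

### IA. Definitions

A function $\pi\ge0$ is *valid* if $\sum\pi(x)s(x)\ge1$ for every solution of (1). It is *minimal* if no other valid function lies below it, and *extreme* if it is not the midpoint of two different valid functions. It is a *facet* if no other valid function gives equality at every solution where $\pi$ does. Facets are extreme [3]. We use two known results.

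*Minimality Theorem* ([8]; see [3] for $k$ rows). A function $\pi\ge0$ is minimal if and only if it is $\mathbb Z^k$-periodic and subadditive, $\pi(0)=0$, and $\pi(x)+\pi(f-x)=1$ for all $x$.

Say that a minimal function $\rho$ is *tight with* $\pi$ if $\rho(x)+\rho(y)=\rho(x+y)$ whenever $\pi(x)+\pi(y)=\pi(x+y)$.

*Facet Theorem* ([9], [3]; see [11, Theorem 1.1]). If a minimal function $\pi$ is the only minimal function tight with $\pi$, then $\pi$ is a facet.

A bounded subadditive function is non-negative, since $n\pi(x)\ge\pi(nx)$ for all $n\ge1$.

From now on, *piecewise linear* means that the function is continuous and that every cube can be cut into finitely many polytopes on which it is affine. Its *slopes* are its gradients on these polytopes. For a periodic function we fix such a cutting of the unit cube, and call the integer translates of its closed polytopes the *pieces*.

Suppose a continuous function takes its values, on each bounded set, from a finite list of affine functions. Then it is piecewise linear with slopes from the list, as one sees by cutting along the hyperplanes where two of the affine functions agree.

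### IB. Additivity Near the Origin

In this subsection and in Section II, $\pi$ is piecewise linear and minimal, $K$ is the convex hull of its slopes, $h(x)=\max_{v\in K}v\cdot x$, and $\rho$ is tight with $\pi$. The next two lemmas adapt the arguments of [8] and [3, Section 3.1].

**Lemma I.1** *Near the origin, $\pi=h$.*

Proof: For small $x$ we have $\pi(x)=v\cdot x$ for some slope $v$, so $\pi(x)\le h(x)$. If $y$ is interior to a piece with any slope $v$, then $v\cdot x=\pi(y+x)-\pi(y)\le\pi(x)$ for small $x$. ∎

**Lemma I.2** *The function $\rho$ is Lipschitz. There are numbers $\psi(d)$ for $d\in\mathbb R^k$, and vectors $\hat v$ for the vertices $v$ of $K$, such that in the interior of a piece with slope $v$:*

*(a) $\rho$ has derivative $\psi(d)$ in every direction $d$ with $v\cdot d=h(d)$;*

*(b) if $v$ is a vertex of $K$, then $\rho$ is affine with gradient $\hat v$.*

Proof: For the vertices $v$, the cones $C_v=\{d:v\cdot d=h(d)\}$ have interior points and cover $\mathbb R^k$. By Lemma I.1, $\pi$ is additive on small vectors of $C_v$, and so is $\rho$. Hence $\psi(d)=n\rho(d/n)$ does not depend on the large integer $n$. On $C_v$ the function $\psi$ is additive and non-negative, so it is positively homogeneous and has the form $\hat v\cdot d$. Since $\rho=\psi$ near $0$, subadditivity makes $\rho$ Lipschitz.

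Let $x$ be interior to a piece with slope $v$, and let $v\cdot d=h(d)$. For small $s>0$ we have $\pi(x+sd)=\pi(x)+\pi(sd)$, and therefore $\rho(x+sd)=\rho(x)+s\psi(d)$. This gives (a). If $v$ is a vertex, it also gives $\nabla\rho=\hat v$ wherever the gradient exists in the piece, which proves (b). ∎

To prove that $\pi$ is a facet, it is enough to show that some function

$$w(x)=\rho(x)-\gamma\pi(x)-b\cdot x\tag{2}$$

is constant. Periodicity then gives $b=0$, and the values at $0$ and $f$ give $\rho=\pi$.

## II. Three Sufficient Conditions

### IIA. A Hyperplane and a Point

**Theorem II.1** *A piecewise linear minimal function whose slopes satisfy (A) is a facet.*

Proof: The gradient of $\pi$ has mean zero and is not constant. So there is an exceptional slope $v_0$, it has $v_0\cdot d<0$, and $h(d)=1$. In particular $v_0$ is a vertex of $K$. Since $v_0\cdot d\ne1$, we can choose $\gamma,b$ in (2) with

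$$\gamma v_0+b=\hat v_0,\qquad \gamma+b\cdot d=\psi(d).$$

By Lemma I.2, $w$ is constant on each piece with slope $v_0$, and $\nabla w\cdot d=0$ almost everywhere. Thus $w(x+sd)=w(x)$ for all $x,s$.

Almost every line parallel to $d$ meets the interior of a piece with slope $v_0$, because $\pi$ is bounded. Hence $\nabla w=0$ almost everywhere. ∎

### IIB. Two Hyperplanes

Under (B), space is filled by zigzag paths along which $\pi$ behaves like a two-slope function of one variable. We show that $w$ is constant on each path and then use the irrationality to compare different paths.

**Theorem II.2** *A piecewise linear minimal function whose slopes satisfy (B) is a facet.*

Proof: By Theorem II.1 we may assume $k\ge2$. A piece with slope $v$ is of *type $i$* if $v\cdot d_i=1$, and it is *simple* if it has only one type. Every line parallel to $d_1$ meets a simple piece, since otherwise $\pi$ would be unbounded on it.

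Choose $\gamma,b$ in (2) with

$$\gamma+b\cdot d_i=\psi(d_i),\qquad i=1,2.\tag{3}$$

By Lemma I.2, $w$ is constant in the direction $d_i$ inside each piece of type $i$.

Let $W\subset\mathbb R^{k+1}$ be the plane spanned by $(d_1,1)$ and $(d_2,1)$. Let $\Theta(x)$ be the class of $(x,\pi(x))$ in the $(k-1)$-dimensional space $\mathbb R^{k+1}/W$. Then $\Theta(x+z)=\Theta(x)+\Theta(z)$ for integer $z$. By Kronecker's theorem, $\mathbb Z^k+\mathbb R(d_1-d_2)$ is dense in $\mathbb R^k$. Every class contains a vector $(x,0)$, and $(d_1-d_2,0)\in W$. Hence $\Theta(\mathbb Z^k)$ is dense.

On a simple piece of type $i$, the affine map $\Theta$ has rank $k-1$ and kernel $\mathbb Rd_i$. On the other pieces its rank is smaller. Take all pieces and faces of pieces on which $\Theta$ has rank less than $k-1$, and translate their images by $\Theta(\mathbb Z^k)$. The union is a null set. Call the remaining values, their fibres, and the points of those fibres *regular*.

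A regular fibre meets only simple pieces, and it meets their boundaries in a locally finite set. So it is a locally finite union of segments, on each of which $w$ is constant.

We claim that a regular fibre is connected, is unbounded, and stays within a bounded distance of a line parallel to $d_1-d_2$. If $d_1,d_2$ are parallel, the fibre is such a line. Otherwise the fibre through $x$ consists of the points $x+s_1d_1+s_2d_2$ at which

$$s_1+s_2+\pi(x)-\pi(x+s_1d_1+s_2d_2)=0.$$

On each line $s_1-s_2=\text{constant}$, the left side is non-decreasing and runs from $-\infty$ to $+\infty$. It is strictly increasing near a zero, because the pieces there are simple. So there is exactly one zero on each line, and it has $|s_1+s_2|\le1$. The fibre is thus the closed graph of a bounded function of $s_1-s_2$. Such a function is continuous, which proves the claim.

It follows that $w$ is constant on every regular fibre. Since $w(x)+b\cdot x$ is bounded, the claim also gives $b\cdot(d_1-d_2)=0$. Hence $\psi(d_1)=\psi(d_2)$, and we may take $b=0$ in (3). Now $w$ is periodic.

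Let $x$ and $y$ be regular, with $y$ interior to a piece. Choose integer vectors $z_n$ with $\Theta(x+z_n)\to\Theta(y)$. Since $\Theta$ has full rank near $y$, there are $y_n\to y$ with $\Theta(y_n)=\Theta(x+z_n)$. Then $w(y_n)=w(x+z_n)=w(x)$, and so $w(y)=w(x)$.

Almost all points of a simple piece are regular, so $w$ takes a single value on all simple pieces. Therefore $\nabla w\cdot d_1=0$ almost everywhere, and $w$ is constant on every line parallel to $d_1$. Each such line meets a simple piece, so $w$ is constant. ∎

### IIC. Five Slopes in the Plane

**Theorem II.3** *A piecewise linear minimal function whose slopes belong to a set satisfying (C) is a facet.*

Proof: Any four vertices of a pentagon lie on two non-adjacent sides. So Theorem II.2 applies unless all five vertices $v_1,\dots,v_5$, in cyclic order, occur as slopes.

Call two slopes *joined* if two pieces with these slopes share a segment. Consecutive vertices are joined, by Lemma I.1. If $u,v$ are joined, the shared segment is orthogonal to both $u-v$ and $\hat u-\hat v$. So $\hat u-\hat v$ is a multiple of $u-v$.

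We first show that at least two diagonals are joined. If not, number the vertices so that no diagonal other than $v_1v_4$ is joined. Let $d,d'$ be the poles of $v_1v_2$ and $v_3v_4$. Choose $p\ne0$ with $p\cdot d=p\cdot d'$, call this number $\kappa$, and put

$$\theta(x)=\kappa\pi(x)-p\cdot x.$$

The two sides are disjoint, so $\kappa v\ne p$ for all $v\in K$. Hence $\theta$ increases in some fixed direction at a rate bounded away from zero. Its level sets are therefore graphs of continuous functions and are connected.

Let $\Omega$ be the union of the pieces with slope $v_2$ or $v_3$. Its boundary consists of countably many points and segments. Each segment either separates $v_1$ from $v_2$ and is parallel to $d$, or separates $v_3$ from $v_4$ and is parallel to $d'$. In both cases $\theta$ is constant on it. Thus all but countably many level sets lie wholly inside or wholly outside $\Omega$.

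Take a disc $D$ inside $\Omega$ and a disc $D'$ outside. The pair of sides is not rational, so the numbers $p\cdot z$, $z\in\mathbb Z^2$, are dense. Hence for some $z$ the sets $\theta(D)$ and $\theta(D'+z)=\theta(D')-p\cdot z$ share a non-degenerate interval. This is a contradiction, since $D'+z$ is also outside $\Omega$.

Up to symmetry, then, $v_1v_3$ is joined, and so is $v_1v_4$ or $v_2v_4$. We finish with a propagation argument used for Minkowski summands in [10] and [13, Proposition 1]. Choose $\gamma,b$ so that $\hat v-\gamma v-b$ vanishes at $v_1$ and $v_3$. If it vanishes at two vertices joined to a third, its value at the third is parallel to two independent vectors and is zero. So it vanishes in turn at $v_2$, $v_4$ and $v_5$, and (2) is constant. ∎

## III. Minimal Functions with a Prescribed Pattern

In this section $S\subset\mathbb R^k$ is finite, $K=\operatorname{conv}S$ has $0$ in its interior, and $f\notin\mathbb Z^k$. For $t>0$ put

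$$h(x)=\max_{v\in tS}v\cdot x,\qquad H(x)=\min_{z\in\mathbb Z^k}h(x-z).$$

The function $H$ is periodic and subadditive, and it equals $h$ near $0$. We shall place cones at $0$ and $f$ on a background close to $\frac12$. This shape, and the idea of a symmetric fill-in, appear in Lebair and Basu [12].

### IIIA. Clipping

Call a periodic piecewise linear function $g$ *admissible* if its slopes lie in $tK$ and $g(x)+g(f-x)=1$.

**Lemma III.1** *An admissible $g$ with $g(0)=0$ and $g\ge\min\{H,\frac13\}$ is minimal.*

Proof: Subadditivity amounts to $g(x)+g(y)+g(z)\ge1$ whenever $x+y+z=f$. This is clear if all three values are at least $\frac13$. If, say, $g(y)<\frac13$, then $g(y)\ge H(y)$. The bound on the slopes and periodicity give $g(x)+H(y)\ge g(x+y)=1-g(z)$. ∎

Let $U$ be periodic and piecewise linear with slopes in $tS$, and suppose that $\bar U(x)=1-U(f-x)$ satisfies $\bar U\le U$. To *clip* $g$ by $U$ is to replace it by the median of $\bar U,g,U$. Clipping preserves admissibility.

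**Lemma III.2** *There is an admissible $g$ with slopes in $tS$ and $\frac25\le g\le\frac35$.*

Proof: For $y\in\mathbb R^k$ put

$$U_y(x)=\max\left\{\tfrac25,\tfrac12-\tfrac12H(f-2y)\right\}+H(x-y).$$

Then $U_y\ge\frac25$, and $\bar U_y\le U_y$ because $H$ is subadditive.

For each $x_0$ we find a $y$ such that $\bar U_y<\frac12<U_y$ fails throughout a neighborhood of $x_0$. If $f-2x_0\notin\mathbb Z^k$, take $y=x_0$, for then $U_y(x_0)<\frac12$. Otherwise take $y=x_0-d$, where $d$ is small and $h(x)=v\cdot x$ near $d$. Then $U_y$ and $\bar U_y$ both equal $\frac12+v\cdot(x-x_0)$ near $x_0$.

Finitely many of these neighborhoods cover the unit cube. Start with the constant $\frac12$ and clip by the corresponding $U_y$ in turn. The values stay in $[\frac25,\frac35]$. At each point the final value equals one of the $U_y$ or $\bar U_y$. This is clear if the value was ever changed, and otherwise it follows from the choice of the neighborhoods. ∎

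### IIIB. Inserting a Pattern

**Theorem III.3** *Let $V\ne\mathbb R^k$ be $\{0\}$ or a line spanned by an integer vector. Let $\Gamma=V\cap\mathbb Z^k$ and $D=\{x:\operatorname{dist}(x,V)<r\}$, where $r>0$. Let $\ell$ be piecewise linear and $\Gamma$-periodic, with slopes in $S$. For every large $t$ there are a piecewise linear minimal $\pi$ with slopes in $tS$, a point $y$, and a positive integer $n$ such that*

$$\pi(y+x/n)=\tfrac38+\tfrac tn\,\ell(x),\qquad x\in D.$$

*If there is a piecewise linear $\Gamma$-periodic $w\not\equiv0$, supported in $D$, such that the slopes of $\ell\pm w$ lie in $K$, then this $\pi$ is not extreme.*

Proof: Let $K$ contain the ball of radius $c$ about $0$. Replace $\ell$ by its maximum with $\min_{z\in\Gamma}\max_{v\in S}v\cdot(x-z)-M$, where $M>0$ is so large that nothing changes on $D$. Now $\ell(x)\ge c\operatorname{dist}(x,V)-M$.

Choose $y$ so that the four sets $\mathbb Z^k$, $f+\mathbb Z^k$, $\Lambda=y+V+\mathbb Z^k$ and $f-\Lambda$ are disjoint. Let $\epsilon>0$ be less than their mutual distances, and less than the distances between the components of $\Lambda$. Let $t\ge2/(c\epsilon)$. Take $n$ so large that $r/n<\epsilon/2$, $tM/n<\frac1{40}$, and $t|\ell|/n<\frac1{40}$ on $D$. Put

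$$U(x)=\min\Big\{H(x),\ \tfrac38+\tfrac tn\min_{z\in\mathbb Z^k}\ell\big(n(x-y-z)\big)\Big\}.$$

The second entry is at least $\frac7{20}+tc\operatorname{dist}(x,\Lambda)$. So $U(x)\ge tc\operatorname{dist}(x,\mathbb Z^k\cup\Lambda)$, and therefore $U(x)+U(f-x)\ge2$.

Clip the function of Lemma III.2 by $U$, and call the result $\pi$. It is minimal by Lemma III.1. On $y+D/n$ the entry with $z=0$ is below $\frac25$, while $H$ and the entries with $z\notin\Gamma$ are at least $1$. This gives the stated formula.

Finally, let $w_1(x)=\frac tn w(n(x-y-z))$ on the sets $y+z+D/n$, and let $w_1=0$ elsewhere. Put $w_2(x)=w_1(x)-w_1(f-x)$. The two terms have disjoint supports, on which $\pi\ge\frac7{20}$. For small $s>0$, both $\pi\pm sw_2$ satisfy Lemma III.1. ∎

Take $V=\{0\}$ and $\ell(x)=\max_{v\in S}(v\cdot x-|v|^2)$, which has slope $v$ near $x=2v$. With $r$ large we obtain, for every $f$ and all large $t$, a minimal function whose slope set is exactly $tS$. So the theorems of Section II apply to actual functions with all the slopes of $tS$.

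**Corollary III.4** *The set $S$ is not decisive in either of the following cases.*

*(a) Some point of $S$ is interior to $K$.*

*(b) We have $k=2$, two adjacent sides of $K$ form a rational pair, and each has a point of $S$ in its relative interior.*

Proof: For (a), let $v$ be the interior point. Take $V=\{0\}$, $\ell(x)=v\cdot x$, and any compactly supported piecewise linear $w\not\equiv0$ with small slopes.

For (b), let $p$ be the common vertex and $q,q'$ the two points. The vector $p$ is orthogonal to the difference of the poles, hence to a primitive integer vector $z$. The line $\mathbb Rp$ separates $q$ from $q'$, so we may assume $q\cdot z>0>q'\cdot z$. Choose a piecewise linear function $R$ of one variable, with slopes $0$ and $1$, such that

$$R\big(s+(q-q')\cdot z\big)=R(s)-q'\cdot z.$$

Then $\ell(x)=q'\cdot x+R((q-q')\cdot x)$ has period $z$ and slopes $q,q'$. It differs by a bounded amount from $\bar q\cdot x$, where $\bar q\ne p$ is the point of the segment $qq'$ on $\mathbb Rp$.

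Put $w(x)=\chi(\ell(x)-p\cdot x)$, where $\chi\not\equiv0$ is piecewise linear with compact support and small slopes. Then $w\not\equiv0$, and it is supported within a bounded distance of $V=\mathbb Rz$. Its gradient is a small multiple of $\nabla\ell-p$, so the slopes of $\ell\pm w$ stay on the two sides. Theorem III.3 applies. ∎

## IV. Non-Extreme Functions with Four, Five and Six Slopes

We now construct two subadditive functions on the plane whose sum has at most six slopes. A linear change of coordinates in $\mathbb R^3$ will carry the graph of the sum to the graph of a non-extreme minimal function.

Substituting one function into another is the idea of the sequential merge of Dey and Richard [7]. Here each of two functions is substituted into the other. The staircases resemble the two-step rounding functions of [6].

### IVA. Staircases

**Lemma IV.1** *If $0<E\le T<L$, there is a subadditive piecewise linear $R:\mathbb R\to\mathbb R$, with slopes $0$ and $1$, such that*

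$$R(s+L)=R(s)+E,\qquad R(s)+R(T-s)=E,\qquad R=0\text{ on }[T-L,0].\tag{4}$$

Proof: For an integer $m\ge2$ put $\epsilon=E/m$ and $\tau=(T-\epsilon)/(m-1)\ge\epsilon$. Take $m$ so large that $m\tau<L$, and let

$$s_i=i\tau+(L-m\tau)\lfloor i/m\rfloor,\qquad R(s)=\min_{i\in\mathbb Z}\big(i\epsilon+\max\{0,s-s_i\}\big).$$

This function rises from $i\epsilon$ to $(i+1)\epsilon$ on $[s_i,s_i+\epsilon]$ and is constant between these intervals. It is subadditive because $s_i+s_j\le s_{i+j}$. The three properties (4) follow from $s_{i+m}=s_i+L$, from $s_i+s_{m-1-i}=T-\epsilon$, and from $s_{-1}+\epsilon=T-L$. ∎

### IVB. A Pair of Subadditive Functions

Fix an integer $N\ge2$ and numbers

$$0\le\alpha,\alpha'<1,\qquad \beta,\beta',\eta,\eta',J,J'>0,\qquad \delta,\delta',E,E'\ge0,$$

with

$$\beta\beta'\le(1-\alpha)(1-\alpha').\tag{5}$$

Each definition and assumption below is also made with primed and unprimed letters exchanged. For $j\in\mathbb Z$ put $n_j=\lceil j/N\rceil$, and let

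$$p_j=j\eta+\delta n_j,\qquad \xi_j=\alpha(p_j+jJ)+\beta E'n_j,\qquad e=p_1+E,$$

$$T=\alpha(E-J)+\beta p'_1,\qquad L=\alpha E+\beta p'_N.$$

Note that $T<L$. If $E=0$, let $R\equiv0$. If $E>0$, we assume

$$E<T,\qquad \beta E'\le(1-\alpha)\delta,\tag{6}$$

$$\alpha(\eta+J)\le\eta,\quad\text{or else}\quad E\le\eta\ \text{ and }\ \alpha(\eta+J)<L,\tag{7}$$

and we take $R$ from Lemma IV.1. In both cases (4) holds, and

$$R(\alpha\delta+\beta E')\le\delta,\qquad R(\alpha(\eta+J))\le\eta.\tag{8}$$

Define

$$W_j(\xi)=p_j+R(\xi-\xi_j),\qquad A(X,a')=\min_j\max\{W_j(\alpha X+\beta a'),\ X-jJ\}.$$

With $\kappa=n_{j+1}-n_j\in\{0,1\}$, we have $\xi_{j+1}-\xi_j=\alpha(\eta+J)+\kappa(\alpha\delta+\beta E')$. By (8), $R(\xi_{j+1}-\xi_j)\le p_{j+1}-p_j$, and so $W_j\le W_{j+1}$.

Thus one entry of the maximum is non-decreasing in $j$, while the other decreases from $+\infty$ to $-\infty$. It follows that $a=A(X,a')$ holds exactly when, for some $j$, one of the following holds, with the $W$'s evaluated at $\alpha X+\beta a'$:

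- *wall $j$:* $\ a=W_j$ and $X-jJ\le a\le X-(j-1)J$;
- *floor $j$:* $\ a=X-jJ$ and $W_j\le a\le W_{j+1}$.

**Lemma IV.2** *The function $A$ is subadditive, and*

$$A(e-X,\ e'-a')=e-A(X,a'),$$

$$A(X+p_N+NJ,\ a'+E')=A(X,a')+p_N,\qquad A(X+E,\ a'+p'_N)=A(X,a')+E.$$

Proof: With $\kappa=n_i+n_j-n_{i+j}\in\{0,1\}$, we have

$$p_{i+j}=p_i+p_j-\kappa\delta,\qquad \xi_{i+j}=\xi_i+\xi_j-\kappa(\alpha\delta+\beta E').$$

By (8), $W_{i+j}(\xi+\zeta)\le W_i(\xi)+W_j(\zeta)$. So $A$ is subadditive.

Next, $n_j+n_{1-j}=1$ gives $p_j+p_{1-j}=p_1$ and $\xi_j+\xi_{1-j}=\xi_1$. Also $\alpha e+\beta e'=\xi_1+T$. By (4),

$$W_{1-j}(\alpha e+\beta e'-\xi)=e-W_j(\xi).$$

Hence the reflection $(X,a',a)\mapsto(e-X,e'-a',e-a)$ takes wall $j$ to wall $1-j$, and floor $j$ to floor $-j$. This is the first identity.

The second identity comes from replacing $j$ by $j+N$. In the third, the argument of $R$ increases by $L$. ∎

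Put

$$\lambda=(p_N+NJ,\ E'),\qquad\lambda'=(E,\ p'_N+NJ').$$

**Theorem IV.3** *Under these assumptions there are subadditive piecewise linear functions $a,a'$ of $P=(X,X')$ with the following properties.*

*(a) Both vanish on $[-J,0]\times[-J',0]$.*

*(b) The values of the pair $(a,a')$ at $P$ and at $(e,e')-P$ add up to $(e,e')$.*

*(c) Adding $\lambda$ to $P$ adds $(p_N,E')$ to $(a,a')$, and adding $\lambda'$ adds $(E,p'_N)$.*

*(d) The only possible slopes of $F=a+a'$ are the four points of $\{0,1\}^2$, the point $(\alpha,1+\beta)$ if $E>0$, and the point $(1+\beta',\alpha')$ if $E'>0$.*

Proof: Suppose first that (5) is strict. Consider the equations

$$a=A(X,a'),\qquad a'=A'(X',a).\tag{9}$$

The right sides define an order-preserving map of $(a,a')$ whose square is a contraction with constant $\beta\beta'<1$. So (9) has a unique solution, and it depends continuously on $P$.

By the subadditivity of $A$ and $A'$, the sum of the solutions at $P$ and $Q$ is not increased by the map belonging to $P+Q$. Its iterates therefore decrease to the solution at $P+Q$. This proves subadditivity.

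Properties (b) and (c) follow from Lemma IV.2 and uniqueness. On the rectangle in (a), the pair $(0,0)$ lies on wall $0$ in both equations, by (4).

We turn to (d). If both equations are on floors, then $a-X$ and $a'-X'$ are constants, and the slope is $(1,1)$. If the first is on a wall and the second on a floor, then $a'-X'$ is constant and $a$ has gradient $0$ or, when $E>0$, $(\alpha,\beta)$. The slope is then $(0,1)$ or $(\alpha,1+\beta)$. The reverse case gives $(1,0)$ or $(1+\beta',\alpha')$.

It remains to treat a point on walls $j$ and $l$. We claim that there

$$a=p_j+En_l,\qquad a'=p'_l+E'n_j,\tag{10}$$

which gives the slope $(0,0)$. Put $b=a-X+jJ\in[0,J]$ and $b'=a'-X'+lJ'\in[0,J']$. The wall equations become

$$\begin{aligned}a&=p_j+R\big(\alpha(a-p_j-b)+\beta(a'-E'n_j)\big),\\ a'&=p'_l+R'\big(\alpha'(a'-p'_l-b')+\beta'(a-En_l)\big).\end{aligned}\tag{11}$$

For fixed $b,b'$, the difference of two solutions of (11) satisfies

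$$(1-\alpha)|\Delta a|\le\beta|\Delta a'|,\qquad(1-\alpha')|\Delta a'|\le\beta'|\Delta a|.$$

Since (5) is strict, (11) has at most one solution. If we substitute (10), the argument of $R$ is

$$n_lL-\alpha b+\beta(p'_l-n_lp'_N).$$

Here $p'_l-n_lp'_N=(l-Nn_l)\eta'$ lies in $[p'_1-p'_N,0]$. So the argument lies in $n_lL+[T-L,0]$, where $R=En_l$. The second equation is checked in the same way, and (10) is proved.

On a bounded set only finitely many walls, floors and linear parts of $R,R'$ are used. So $(a,a')$ takes its values there from a finite list of affine maps. It is therefore piecewise linear, and (d) holds.

Now suppose that (5) is an equality. Replace $\beta$ by a sequence of smaller numbers tending to $\beta$. The assumptions persist for close enough terms, and a single $m$ serves in Lemma IV.1. The vectors $(e,e')$, $\lambda$, $\lambda'$ do not change.

By the gradients found above, the resulting pairs $(a,a')$ are uniformly Lipschitz. They vanish at $0$, so on each bounded set they use a bounded number of affine maps, with bounded coefficients. Pass to a subsequence along which the functions and these maps converge. The limit is piecewise linear and subadditive, and it satisfies (a)–(d). ∎

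### IVC. Change of Coordinates

Let $S\subset\mathbb R^2$ be finite with $0$ interior to its hull. Let $q_{00},q_{10},q_{11},q_{01}\in S$ be the vertices of a convex quadrilateral $Q$, in cyclic order. For $v\in\mathbb R^2$ consider the linear form $\omega_v(x,y)=y-v\cdot x$ on $\mathbb R^2\times\mathbb R$.

Since the diagonals of $Q$ cross, there are $\mu_{ij}>0$ with

$$\mu_{00}\omega_{q_{00}}+\mu_{11}\omega_{q_{11}}=\mu_{10}\omega_{q_{10}}+\mu_{01}\omega_{q_{01}}.$$

Hence $\mathbb R^3$ has linear coordinates $(X,X',Z)$ in which $\mu_{ij}\omega_{q_{ij}}=Z-iX-jX'$. Write

$$\omega_v=\mu(v)Z-\nu(v)X-\nu'(v)X'.$$

The affine functions $\nu$, $\mu-\nu$, $\nu'$, $\mu-\nu'$ each vanish on one side of $Q$ and are positive inside it.

Assume $\mu>0$ on $S$. Then $v\mapsto v^*=(\nu(v),\nu'(v))/\mu(v)$ is a projective map taking the hull of $S$ onto the hull of $S^*$. Write $0^*=(\sigma,\sigma')$, so that the plane $y=0$ is $Z=\sigma X+\sigma'X'$. Let $\mathcal R$ be the set of coordinates $(X,X')$ of the points $(z,0)$ with $z\in\mathbb Q^2$. It is a dense $\mathbb Q$-subspace of the plane.

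**Lemma IV.4** *Suppose that the function $F$ of Theorem IV.3 has its slopes in $S^*$, that $\lambda,\lambda'\in\mathcal R$, that $EE'<p_Np'_N$, and that*

$$p_N+E'=0^*\cdot\lambda,\qquad p'_N+E=0^*\cdot\lambda'.\tag{12}$$

*Then $S$ is not decisive.*

Proof: The linear parts of $G=Z-F(X,X')$ are positive multiples of forms $\omega_v$ with $v\in S$. So $G$ increases in $y$ at a rate bounded away from zero. Its zero set, which is the graph of $F$, is therefore also the graph $y=u(x)$ of a piecewise linear function with slopes in $S$.

The set $G\ge0$ is closed under addition, so $u$ is subadditive. The graph contains $0$ and is centrally symmetric by Theorem IV.3(b). So $u(0)=0$, and $u(x)+u(f_0-x)=u(f_0)$ for some $f_0$.

The vectors $\lambda,\lambda'$ are independent because $EE'<p_Np'_N$. By (12) and Theorem IV.3(c), $u$ has two independent rational periods $z,z'$. Choose $n\ge1$ so that their lattice contains $n\mathbb Z^2$.

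The function $u$ is bounded, hence non-negative. It is not identically zero, since it has the slope $q_{00}$ and, as the next paragraph shows, its graph is not a plane. So $u(f_0)>0$, and $\pi(x)=u(nx)/u(f_0)$ is minimal for $f=f_0/n\notin\mathbb Z^2$. Its slopes lie in a positive multiple of $S$.

We record two facts about $a$ and $F$. First, $F$ vanishes on a rectangle and $F(\lambda)>0$, so its graph is not a plane. Second, $a$ is not a linear combination of $X,X',F$. If it were, the same rectangle would force $a$ to be a multiple of $F$. Then $(p_N,E')$ and $(E,p'_N)$ would be proportional, contrary to the hypothesis.

Let $P(x)$ be the coordinates $(X,X')$ of $(x,u(x))$. Adding $z$ or $z'$ to $x$ adds a constant to $a(P(x))$. So we can choose $b,\gamma$ such that

$$w(x)=a(P(x))-b\cdot x-\gamma u(x)$$

has the periods $z,z'$ and vanishes at $f_0$. By the second fact, $w\not\equiv0$.

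If $u$ is additive at $(x_1,x_2)$, then $P(x_1+x_2)=P(x_1)+P(x_2)$, and $F$ is additive at $(P(x_1),P(x_2))$. Since $a$ and $a'$ are both subadditive, $a$ is additive there too. So $w$ is additive wherever $u$ is. In particular $w(0)=0$ and $w(x)+w(f_0-x)=0$.

The last step is the usual perturbation argument [2, Theorem 3.13]. Write $\Delta u(x_1,x_2)=u(x_1)+u(x_2)-u(x_1+x_2)$. Cut $[0,n]^4$ into finitely many polytopes on which $\Delta u$ and $\Delta w$ are affine. For small $s>0$ we have $s|\Delta w|\le\Delta u$ at all vertices, hence everywhere. Thus $u\pm sw$ give two different minimal functions with midpoint $\pi$. ∎

### IVD. Choice of the Parameters

**Theorem IV.5** *Let $S\subset\mathbb R^2$ lie on the boundary of its convex hull $K$, with $0$ interior to $K$. Then $S$ is not decisive in each of the following cases.*

*(a) $S$ is the vertex set of a quadrilateral, and both pairs of opposite sides are rational.*

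*(b) $S$ consists of $q_{00},q_{10},q_{11},r,q_{01}$ in cyclic order. No three are collinear, except possibly $r,q_{01},q_{00}$. The sides containing $q_{00}q_{01}$ and $q_{10}q_{11}$ form a rational pair.*

*(c) $S$ consists of $v_1,\dots,v_6$ in cyclic order, and $v_2,v_4,v_6$ are vertices of $K$.*

Proof: In each case we choose $\lambda=(B,E')$ and $\lambda'=(E,B')$ in $\mathcal R$, together with $N,\delta,\delta'$. The other parameters are then fixed by

$$p_N=\sigma B-(1-\sigma')E',\qquad NJ=B-p_N,\qquad N\eta=p_N-\delta\tag{13}$$

and the primed equations. These give (12).

Suppose $q_{00}q_{01}$ and $q_{10}q_{11}$ lie on sides with poles $d,d'$. The form $X'$ vanishes at $(d,1)$ and $(d',1)$, hence at $(d-d',0)$. So if these sides form a rational pair, $\mathcal R$ contains a dense subset of the axis $X'=0$. The same holds for the other pair and the other axis.

*Case (a).* Here $S^*=\{0,1\}^2$ and $0<\sigma,\sigma'<1$. Take $\lambda,\lambda'$ on the positive axes, so that $E=E'=0$. Take $N=2$, $\delta=\delta'=\alpha=\alpha'=0$ and $\beta=\beta'=\frac12$. Lemma IV.4 applies.

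*Case (b).* At $r$ we have $\nu\ge0$, $\mu-\nu>0$ and $\mu-\nu'<0$. So $\mu(r)>0$, and $r^*=(\alpha,1+\beta)$ with $0\le\alpha<1$ and $\beta>0$.

We may assume $\sigma\ge\alpha$. This is automatic if $\alpha=0$. Otherwise we may exchange $q_{0j}$ with $q_{1j}$, which replaces $\alpha,\sigma$ by $1-\alpha,1-\sigma$.

Since $0^*$ is interior, we have $0<\sigma<1$, $\sigma'>0$ and $(1-\alpha)(\sigma'-1)<\beta(1-\sigma)$. These inequalities allow us to choose $(E,B')\in\mathcal R$ with $E,B'>0$ and

$$\frac{\sigma'-1}{1-\sigma}<\frac E{B'}<\frac{\beta\sigma'}{1-\alpha+\beta(1-\sigma)}.$$

By (13), the left inequality says $J'>0$, and the right one says $\beta p'_N>(1-\alpha)E$.

Take $N=2$, $E'=\delta=\alpha'=0$, and $\beta'$ small enough for (5). Take $(B,0)\in\mathcal R$ with $B>0$ small, and take $\delta'$ slightly below $p'_N$. Then $J$ and $\eta'=p'_N-p'_1$ are small and positive. So $(1-\alpha)E+\alpha J<\beta p'_1$, and (6) holds. The first alternative of (7) is $\alpha\le\sigma$. Lemma IV.4 applies.

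*Case (c).* Three collinear points of $S$ must be consecutive, with an odd index in the middle. So $v_1,v_3,v_5$, together with any one of $v_2,v_4,v_6$, form a convex quadrilateral. The interiors of these three quadrilaterals cover the interior of $K$. We may therefore suppose that $0$ is interior to

$$Q=(q_{00},q_{10},q_{11},q_{01})=(v_6,v_1,v_3,v_5).$$

As in case (b), $\mu>0$ on $S$, and

$$v_4^*=(\alpha,1+\beta),\qquad v_2^*=(1+\beta',\alpha'),$$

with $0\le\alpha,\alpha'<1$ and $\beta,\beta'>0$. Convexity at $v_3^*=(1,1)$ is exactly (5). Also $0<\sigma,\sigma'<1$.

Take $\delta=1/\beta'$ and $\delta'=1/\beta$. Take $N\ge2$ with $\delta<N\sigma$ and $\delta'<N\sigma'$. For the trial vectors $\lambda=(N,0)$ and $\lambda'=(0,N)$, equations (13) give

$$J=1-\sigma>0,\qquad\eta=\sigma-\delta/N>0,\qquad T>1-\alpha J>0,\qquad\alpha(\eta+J)<1<L,$$

and likewise with primes. Thus (6), the second alternative of (7), their primed versions, and $EE'<p_Np'_N$ all hold strictly. They continue to hold for nearby $\lambda,\lambda'\in\mathcal R$ with $E,E'>0$. Lemma IV.4 applies. ∎

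## V. The Two-Row Problem

### VA. The Complete List

**Theorem V.1** *Let $S\subset\mathbb R^2$ be finite, with $0$ interior to its convex hull $K$. The following are equivalent.*

*(i) $S$ satisfies (A), (B) or (C).*

*(ii) For all $f\notin\mathbb Z^2$ and $t>0$, every piecewise linear minimal function with slopes in $tS$ is a facet.*

*(iii) $S$ is decisive.*

Proof: The three conditions are unchanged by positive scaling, so Section II shows that (i) implies (ii). Facets are extreme, so (ii) implies (iii).

Suppose $S$ is decisive. Then so is every subset with $0$ interior to its hull. By Corollary III.4(a), $S$ lies on the boundary of $K$. Call a side *loaded* if its relative interior contains a point of $S$.

Suppose $K$ has six or more vertices. By Steinitz's theorem, some set of at most four vertices has $0$ interior to its hull. Enlarging this set to six vertices contradicts Theorem IV.5(c).

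Suppose $K$ is a pentagon. A point on a loaded side, together with the five vertices, would contradict Theorem IV.5(c). So $S$ is the vertex set, and Theorem IV.5(b) gives (C).

Suppose $K$ is a quadrilateral. If two adjacent sides were loaded, a point from each could serve as $v_1,v_3$ in Theorem IV.5(c). So $S$ lies on two opposite sides. If one of them is loaded, Theorem IV.5(b) applies to the four vertices and a point $q_{01}$ inside that side, and shows that the pair is not rational. If no side is loaded, some opposite pair is not rational, by Theorem IV.5(a). In both cases (B) holds.

Suppose $K$ is a triangle. If all three sides were loaded, a point from each could serve as $v_1,v_3,v_5$ in Theorem IV.5(c). If exactly two are loaded, they contain $S$, and Corollary III.4(b) gives (B). If at most one is loaded, (A) holds. ∎

For one row, Corollary III.4(a) and the two-slope theorem show that the decisive sets are just those with two points. For more rows, the independence assumed in (B) cannot be weakened.

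**Corollary V.2** *Let $k\ge2$. Let $d_1,d_2$ be non-zero and not positive multiples of each other, and let the coordinates of $d_1-d_2$ be linearly dependent over $\mathbb Q$. Then for some $f$ and some $t>0$ there is a non-extreme piecewise linear minimal function all of whose slopes satisfy $\max\{v\cdot d_1,v\cdot d_2\}=t$.*

Proof: Choose integer vectors $m\ne0$ and $m'$ with $m\cdot d_1=m\cdot d_2$ and $m'\cdot d_1>0>m'\cdot d_2$. The matrix $M$ with rows $m,m'$ has rank two.

The region $\{v\in\mathbb R^2:v\cdot Md_i\le1,\ i=1,2\}$ is a wedge or a strip. On each of its two edges choose three points other than the apex, so that $0$ is interior to the hull of the six. No other pair of lines covers these points, and $Md_1-Md_2$ is a multiple of $(0,1)$. So (A), (B) and (C) all fail.

Theorem V.1 gives a non-extreme minimal $\pi$ for some right-hand side $f_0$. If $Mf=f_0$, then $\pi(Mx)$ has the required properties. ∎

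### VB. Examples

*Example 1.* Let $S$ be the vertex set of a square centered at $0$. It is decisive exactly when the sides have irrational slope. For the square $(\pm1,\pm1)$, a non-extreme function is $\operatorname{dist}(x_1,\mathbb Z)+\operatorname{dist}(x_2,\mathbb Z)$, with $f=(\frac12,\frac12)$.

*Example 2.* Start with such a square whose sides have irrational slope. Any finite number of points may be added on two opposite sides, and the set remains decisive. It ceases to be decisive if one point is added inside each of two adjacent sides.

*Example 3.* The vertex set of a regular pentagon centered at $0$ is decisive exactly when no vertex is a real multiple of an integer vector. The vertex set of a convex polygon with six or more vertices and $0$ in its interior is never decisive.
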